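\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\mfar}{m_{\rm far}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\begin{document}
\title{Efficient matching of every graph after a sparse random perturbation}
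\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph matching is the problem of recovering the vertex correspondence between a graph and a noisy, relabeled copy. It is believed to be intractable in the worst case, and efficient algorithms have been analyzed mainly on graphs that are random throughout. This paper shows that polylogarithmically many random edges per vertex suffice. Take an arbitrary graph on $n$ vertices and flip each pair independently with probability $d/(n-1)\le 1/2$, where $d\ge(\log n)^{2+\gamma}$. With high probability, a semidefinite program matches the resulting graph exactly, without seeds, to every copy in which at most $cd$ edges per vertex are changed and the mean square change in degree is at most $cd$. Here $c>0$ depends only on $\gamma>0$, the base graph is unknown, and the changes may be adversarial. The number of changes is optimal up to the constant, and $d\gtrsim\log n$ is necessary. Earlier work on arbitrary graphs with a sparse perturbation treats the noiseless case \cite{AKM}. The proof combines a nonlinear projection, which tames the base graph, with a paving theorem for Kronecker products restricted to pairs of similar degree.
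\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Given two graphs that nearly agree after an unknown relabeling, graph matching asks for the relabeling. The problem arises, for example, in the de-anonymization of social networks \cite{NS}. Noise appears to make it much harder than graph isomorphism: under Feige's random 3XOR hypothesis, no efficient algorithm finds a near-isomorphism between every two nearly isomorphic graphs \cite{OWWZ}.

The theory has therefore concentrated on random inputs. Ding, Ma, Wu and Xu \cite{DMWX} matched correlated \ER{} graphs of average degree $\Omega(\log^2n)$ that differ in an $O(\log^{-2}n)$ fraction of their edges, by comparing the degrees of the neighbors of each vertex. Later algorithms tolerate a constant fraction \cite{MRT,MWXY,GMS,DL}. Real networks, however, have hubs, dense clusters and near-duplicate vertices, and Ding, Fei and Wang \cite{DFW} call for algorithms that rely on a minimal set of model assumptions.

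This paper asks how much of a graph has to be random for noisy matching to be tractable. We show that $n\,\mathrm{polylog}(n)$ random edge flips are enough, whatever the rest of the graph looks like.

\subsection{Smoothed graph model}

We work in the framework of smoothed analysis \cite{ST}. Graphs on $[n]$ are identified with their adjacency matrices, and $\oplus$ is entrywise addition modulo two.

\begin{definition}[Smoothed graph]\label{def:model}
Let $G_0$ be any graph on $[n]$. Let $P=(p_{ij})$ be a symmetric matrix with zero diagonal and entries in $[0,\frac12]$ such that
\[
d\le\sum_jp_{ij}\le Kd\qquad\text{for all }i.
\]
Let $W$ be the random graph with independent edges $W_{ij}\sim\mathrm{Bern}(p_{ij})$. The smoothed graph is $A=G_0\oplus W$. The model is \emph{uniform} if $p_{ij}=p$ for all $i\ne j$, in which case $d=(n-1)p$ and $K=1$.
\end{definition}

The algorithm receives $A$, a second graph $B$, and the number $d$. It knows neither $G_0$ nor $P$. We make no distributional assumption on $B$. Write $a_i$ and $b_k$ for the degrees in $A$ and $B$, and put $B^\pi_{ij}=B_{\pi(i)\pi(j)}$ for a permutation $\pi$. The noise is measured by
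\[
\Delta(\pi)\triangleq\max_i\big|\{j:A_{ij}\ne B^\pi_{ij}\}\big|,\qquad
\Gamma(\pi)\triangleq\sum_i\min\big\{(a_i-b_{\pi(i)})^2,\,d\big\}.
\]
Unbiased random noise that changes about $cd$ edges at a vertex moves its degree by about $\sqrt{cd}$. For such noise, $\Delta$ and $\Gamma/n$ are both of order $cd$.

\subsection{Main results}

\begin{theorem}[Exact recovery]\label{thm:exact}
For every $\gamma>0$ there exist $c>0$ and a polynomial-time algorithm (Algorithm~\ref{alg:sdp}) with the following property. Let $G_0$ be any graph and let $A$ follow the uniform model with $d\ge(\log n)^{2+\gamma}$. With probability $1-O(1/n)$, simultaneously for all graphs $B$ and permutations $\pi$ such that
\begin{equation}\label{eq:noise}
\Delta(\pi)\le cd\qquad\text{and}\qquad\Gamma(\pi)\le cnd,
\end{equation}
the algorithm outputs $\pi$.
\end{theorem}

The graph $B$ may be chosen by an adversary who knows $A$, $G_0$ and the algorithm. For instance, it may be any degree-preserving rewiring of $cd$ edges per vertex. Random noise is a special case.

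\begin{corollary}[Arbitrary edge probabilities]\label{cor:random}
Let $p\le\frac12$ and $d=(n-1)p\ge(\log n)^{2+\gamma}$. Suppose that the pairs $(A_{ij},B^\pi_{ij})$, $i<j$, are independent, that $\E A_{ij}=\E B^\pi_{ij}\in[p,1-p]$, and that $\sum_j\Prob\{A_{ij}\ne B^\pi_{ij}\}\le cd/2$ for all $i$. Then Algorithm~\ref{alg:sdp} outputs $\pi$ with probability $1-O(1/n)$.
\end{corollary}

In particular, two observations of $G_0\oplus G(n,p)$ can be matched exactly if each flips every pair independently with probability $cp/4$.

The next theorem allows the flip probabilities to be placed adversarially, for example inside small clusters. It also allows the noise to be spread unevenly over the vertices.

\begin{theorem}[Stable recovery]\label{thm:stable}
For all $\gamma,\epsilon>0$ and $K\ge1$ there exists $C$ with the following property. Let $A$ follow Definition~\ref{def:model} with $d\ge(\log n)^{2+\gamma}$. With probability $1-O(1/n)$, for every $B$ and every $\pi$, the output $\hat\pi$ of Algorithm~\ref{alg:sdp} satisfies
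\[
\big|\{i:\hat\pi(i)\ne\pi(i)\}\big|\le\frac Cd\Big(\|A-B^\pi\|_F^2+\Gamma(\pi)\Big)+\epsilon n.
\]
In the uniform model the term $\epsilon n$ can be dropped, and $C$ depends only on $\gamma$.
\end{theorem}

The empty base graph shows that Theorem~\ref{thm:exact} is close to the best possible.
\begin{itemize}
\item If $B=A$, then the transposition of two fixed vertices satisfies \eqref{eq:noise} with $c=3$ with high probability, and so does the identity. Hence no algorithm tolerates $3d$ changes per vertex. For random noise and polylogarithmic $d$, low-degree lower bounds also suggest that efficient algorithms need the correlation to exceed a positive constant \cite{DDL}.
\item If $d\le\frac12\log n$, then $A$ has many isolated vertices and exact recovery is impossible even without noise.
\end{itemize}
We do not settle the range $\log n\lesssim d\le(\log n)^{2+o(1)}$. The constant $c$ is small and has not been optimized. The program has $n^4$ variables, so it is not practical for large graphs.

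\subsection{Key algorithmic ideas and techniques for analysis}

The starting point is the observation of \cite{DMWX} that degrees are useful in aggregate even when they identify no single vertex. Under \eqref{eq:noise}, a degree carries only a constant number of reliable random bits. It is also unclear how to collect these bits into vertex signatures. If $G_0$ is dense, two vertices may share all but $O(d)$ of their $\Theta(n)$ neighbors, and the noise from the shared neighbors overwhelms the difference.

We instead add a penalty for degree mismatch to the standard semidefinite relaxation of quadratic assignment. The analysis shows that any feasible point that nearly preserves both the edges and the degrees of $A$ is close to the identity. It has three main steps.

\paragraph{Taming the base graph.}
The matrix $A$ may have large eigenvalues at all scales. We project it onto the set of matrices with operator norm at most $\beta\sqrt d$ and entries at most $3$ in absolute value, where $\beta$ is a small constant. Every feasible point of the relaxation preserves the projection at least as well as it preserves $A$. The projection is used only in the proof.

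\paragraph{The projection is nearly orthogonal.}
If many eigenvalues of the projection were well inside $(-\beta\sqrt d,\beta\sqrt d)$, the projection would respond to many of the random flips. It would then be more correlated with the flips than its norm permits. In the uniform model we thus obtain, after rescaling, a nearly orthogonal matrix $U$ with small entries.

\paragraph{Degrees pave the Kronecker product.}
The relaxed overlap of $U$ with itself is a quadratic form in $U\otimes U$. We show that the pairs of distinct vertices of similar degree contribute little to this form. The difficulty is that these $n^2$ restrictions are determined by only $n$ degrees. We construct a sparse complex random vector with exactly the same moments as the restriction, which reduces the claim to the Bourgain--Tzafriri theorem on random submatrices.

\subsection{Further related work}

\paragraph{Random graphs.}
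For \ER{} graphs, Mao, Rudelson and Tikhomirov \cite{MRT} obtained exact recovery at small constant noise. Methods based on trees succeed when the squared correlation exceeds Otter's constant \cite{MWXY,GMS,CWY}, and any constant correlation suffices when the degree is polynomial in $n$ \cite{DL}. On that model these algorithms tolerate more noise, or sparser graphs, than ours.

The closest result for unstructured models is \cite{DFW}. It extends degree profiles to unknown edge probabilities $q_{ij}\le1-\Omega(1)$, with expected degrees $\Omega(\log^2n)$ and random noise of relative size $O(\log^{-2}n)$. It needs no uniform lower bound on $q_{ij}$. Its upper bound, however, makes every edge genuinely random and so excludes a deterministic base graph. Information-theoretic results for inhomogeneous models appear in \cite{RS,Vas}, and adversarial corruption of random instances is studied in \cite{AH,Li}.

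\paragraph{Arbitrary graphs.}
Gaudio, R\'acz and Sridhar \cite{GRS} studied smoothed graph isomorphism for base graphs with sparse neighborhoods. Anastos, Kwan and Moore \cite{AKM} proved that color refinement distinguishes all vertices of $G_0\oplus G(n,p)$ for every $G_0$ once $(1+\epsilon)\frac{\log n}n\le p\le\frac12$. They also gave a canonical labeling for $p\ge100/n$. These results concern exact isomorphism, and Theorem~\ref{thm:exact} is a noisy counterpart. Worst-case approximation schemes \cite{AFK,DGNN} have additive error $\epsilon n^2$, far above the scale $nd$ relevant here.

\paragraph{Convex relaxation.}
Our feasible set is the lifted relaxation of \cite{ZKRW} with nonnegativity constraints; see also \cite{KKBL}. Its exactness is studied in \cite{Ling}, and the doubly stochastic relaxation is analyzed in \cite{MVVW}. For Gaussian matrices, both works require polynomially small noise.

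\subsection{Notation and organization}

For a matrix $M$, we write $\|M\|$ and $\|M\|_F$ for its operator and Frobenius norms, $M_i$ for its $i$th row, and $M[I]$ for its principal submatrix on $I$. The Euclidean norm is $|\cdot|$. Kronecker products are indexed by $(M\otimes M')_{ik,jl}=M_{ij}M'_{kl}$. Throughout, $n$ is sufficiently large and $d\ge(\log n)^{2+\gamma}$. Asymptotic notation may depend on the fixed constants, but never on $G_0$, $P$, $B$ or the feasible point under consideration.

Section~\ref{sec:warm} proves the paving estimate in a simplified setting. Section~\ref{sec:alg} presents the algorithm and the inequality behind its guarantees, and Section~\ref{sec:pf} contains the proofs. Standard probabilistic bounds are collected in Appendix~\ref{app:aux}.

\section{Warm-up: A fixed matrix with random labels}\label{sec:warm}

Let $U$ be a symmetric orthogonal matrix. The overlap $\sum_{i,j}U_{ij}U_{\sigma(i)\sigma(j)}$ of a permutation $\sigma$ is the quadratic form of $U\otimes U$ at a vector of squared norm $n$. Since $\|U\otimes U\|=1$, the spectrum does not distinguish any $\sigma$ from the identity. Suppose now that the vertices carry independent random labels, which $\sigma$ must nearly preserve. Then only a principal submatrix of $U\otimes U$ matters. We bound such submatrices using the following theorem of Bourgain and Tzafriri \cite{BT91}, in the form given by Tropp \cite[Theorem 5]{Tro08}.

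\begin{lemma}[Random paving]\label{lmm:BT}
For all $\gamma'>0$ and $\epsilon_1\in(0,1)$ there exists $\rho\in(0,1]$ such that the following holds for all large $n$. Let $U$ be an $n\times n$ matrix with $\|U\|\le1$ and $\max_{i,j}|U_{ij}|\le(\log n)^{-1-\gamma'}$. Let $R_\rho$ be diagonal with independent $\mathrm{Bern}(\rho)$ entries. Then
\[
\E\|R_\rho UR_\rho\|^q\le\epsilon_1^q,\qquad q=2\lceil\log n\rceil.
\]
\end{lemma}

The statement in \cite{Tro08} assumes $\|U\|=1$. If $\|U\|\le\epsilon_1$ there is nothing to prove, and otherwise it applies to $U/\|U\|$ with $\gamma'/2$ in place of $\gamma'$.

\begin{lemma}[Paving a Kronecker product]\label{lmm:kron}
Let $U$ be a symmetric $n\times n$ matrix with $\|U\|\le1$, and let $I,J\subset[n]$ be disjoint. Let $(\theta_k)_{k\in J}$ be fixed integers. Let $(\theta_i)_{i\in I}$ be independent random integers with $\Prob\{\theta_i=s\}\le\kappa\le\frac12$ for all $i$ and $s$. Let $L$ be the principal submatrix of $U\otimes U$ on
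\[
\{(i,k)\in I\times J:|\theta_i-\theta_k|\le1\}.
\]
Then for every even $q\ge2$,
\[
\E\|L\|^q\le n^2\,6^q\,\E\|R_{2\kappa}UR_{2\kappa}\|^q.
\]
\end{lemma}

\begin{proof}
For $s\in\mathbb Z$, let $g_s\in\{0,1\}^J$ be the indicator of $\{k:|\theta_k-s|\le1\}$. Each coordinate lies in the support of exactly three of these vectors. For $y=(y_i)_{i\in I}$ with $y_i\in\mathbb C^J$, let $\Lambda(y)$ be the diagonal matrix on $I\times J$ with entries $y_i(k)$, and define the polynomial
\[
h(y)=\tr\Big[\big(\Lambda(y)\,(U[I]\otimes U[J])\big)^q\Big].
\]
For $y_i=g_{\theta_i}$, the matrix $\Lambda(y)$ is a coordinate projection, so $h(y)=\tr L^q\ge\|L\|^q$. By independence, $\E h(y)$ depends only on the tensors $\E y_i^{\otimes t}$, $t\ge1$. We construct other vectors with the same tensors.

Fix $i$ and put $\alpha_s=\Prob\{\theta_i=s\}$. Call $i$ \emph{active} with probability $2\kappa$, and set $z_i=0$ if it is not active. If it is active, draw an integer $r\ge1$ with probability $2^{-r}$. Given $r$, draw independently
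\begin{itemize}
\item a point $\zeta$ on the unit circle, with density $1+\operatorname{Re}(\zeta^r)$ relative to the uniform measure;
\item uniformly random $r$th roots of unity $\omega_s$, $s\in\mathbb Z$.
\end{itemize}
Then set
\[
z_i=2\zeta\sum_s(\alpha_s/\kappa)^{1/r}\omega_s\,g_s.
\]
Since $\alpha_s\le\kappa$, every entry of $z_i$ has modulus at most $6$. For $t\ge1$, the conditional expectation $\E[\zeta^t\mid r]$ equals $\frac12$ if $r=t$ and vanishes otherwise. Given $r=t$, the product $\omega_{s_1}\cdots\omega_{s_t}$ has mean one if $s_1=\dots=s_t$ and mean zero otherwise. Therefore
\[
\E z_i^{\otimes t}=2\kappa\cdot2^{-t}\cdot2^t\cdot\frac12\sum_s\frac{\alpha_s}\kappa\,g_s^{\otimes t}=\sum_s\alpha_sg_s^{\otimes t}=\E y_i^{\otimes t}.
\]
Taking the $z_i$ independent gives $\E h(y)=\E h(z)$.

Let $I'\subset I$ be the active set. The matrix $\Lambda(z)$ is supported on $I'\times J$ and has norm at most $6$. Hence $|h(z)|\le n^2(6\|U[I']\|)^q$. Finally, $U[I']$ is distributed as a submatrix of $R_{2\kappa}UR_{2\kappa}$.
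\end{proof}

The use of roots of unity to isolate a diagonal tensor goes back to Aron and Globevnik \cite{AG}. Randomizing their order lets one distribution match all moments at once. For $q=2\lceil\log n\rceil$ we have $n^2\le e^q$, so the two lemmas give $\E\|L\|^q\le(6e\epsilon_1)^q$ with $\kappa=\rho/2$. Since $\kappa$ does not depend on $n$, a constant number of random bits per vertex is enough.

\section{Matching algorithm for smoothed graphs}\label{sec:alg}

\subsection{Preliminary definitions}

Let $\calY$ be the set of symmetric $n^2\times n^2$ matrices $Y$ that are positive semidefinite and entrywise nonnegative, such that $X_{ik}\triangleq Y_{ik,ik}$ is doubly stochastic and
\begin{equation}\label{eq:marg}
\sum_lY_{ik,jl}=X_{ik}\quad\text{for all }i,k,j,\qquad
\sum_jY_{ik,jl}=X_{ik}\quad\text{for all }i,k,l.
\end{equation}
A permutation $\pi$ gives the point $Y^\pi_{ik,jl}=\mathbf 1\{\pi(i)=k,\ \pi(j)=l\}$ of $\calY$. Taking $j=i$ or $l=k$ in \eqref{eq:marg} and using nonnegativity, we get
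\begin{equation}\label{eq:orth}
Y_{ik,il}=0\quad(k\ne l),\qquad Y_{ik,jk}=0\quad(i\ne j).
\end{equation}

Write $Y_{ik,jl}=\ip{x_{ik}}{x_{jl}}$ as a Gram matrix. By \eqref{eq:marg}, the sums $\sum_lx_{jl}$ and $\sum_jx_{jl}$ all have inner product $X_{ik}$ with each $x_{ik}$. They are therefore one and the same unit vector $x_0$. Define
\[
v_i=x_0-x_{ii}=\sum_{k\ne i}x_{ik},\qquad u_i=|v_i|^2=1-X_{ii},\qquad u(S)=\sum_{i\in S}u_i,\qquad m=u([n]).
\]
Thus $m$ is the relaxed number of vertices that $Y$ moves. Since $\ip{x_0}{v_j}=u_j$, nonnegativity gives
\begin{equation}\label{eq:vv}
0\le\ip{v_i}{v_j}\le u_j,\qquad Y_{ii,jj}=\ip{x_0-v_i}{x_0-v_j}\ge1-u_i-u_j.
\end{equation}
For a symmetric matrix $M$, the nonnegative quadratic form
\[
\calE(M)\triangleq\sum_{i,j,k,l}Y_{ik,jl}(M_{ij}-M_{kl})^2
\]
measures how far $Y$ is from preserving $M$.

\subsection{Matching via a degree penalty}

Let $c_0\le1/32$ be the constant given by Theorem~\ref{thm:growth} below. Put $\tau=\lfloor c_0d\rfloor$ and $\phi(t)=\min\{t^2,\tau\}$. The objective is
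\[
F(Y)\triangleq\sum_{i,j,k,l}Y_{ik,jl}(A_{ij}-B_{kl})^2+\sum_{i,k}X_{ik}\,\phi(a_i-b_k).
\]

\begin{algorithm}[ht]
\caption{Graph matching via a degree-penalized relaxation}\label{alg:sdp}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Graphs $A$ and $B$ on $[n]$, and the threshold $\tau$.
\STATE Find $Y\in\calY$ with $F(Y)\le\min_{\calY}F+1$.
\STATE {\bfseries Output:} $\hat\pi(i)\in\arg\max_kX_{ik}$ for each $i\in[n]$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Time complexity]
The average of $Y^\pi$ over all permutations is $\bar Y=n^{-2}\mathbf 1\mathbf 1^\top+(n-1)^{-1}N\otimes N$, where $N$ is the $n\times n$ centering matrix. Its kernel is spanned by the differences among the $2n$ indicator vectors of the rows and columns of $[n]\times[n]$. Every solution of \eqref{eq:marg} annihilates these differences. The nonzero eigenvalues of $\bar Y$, and its entries outside \eqref{eq:orth}, exceed $n^{-2}$. Hence the bounded set $\calY$ contains a ball of radius $n^{-2}$ about $\bar Y$ within the affine space defined by its equality constraints and \eqref{eq:orth}. The ellipsoid method \cite{GLS} therefore performs line 2 in polynomial time.
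\end{remark}

The guarantees follow from an inequality that involves $A$ alone. Define the set of fake pairs of similar degree, and the mass on the other fake pairs, by
\[
\Omega\triangleq\{(i,k):i\ne k,\ |a_i-a_k|\le2\sqrt\tau\},\qquad
\mfar\triangleq\sum_{i\ne k,\ (i,k)\notin\Omega}X_{ik}.
\]

\begin{theorem}[Rigidity of the relaxation]\label{thm:growth}
For all $\gamma,\epsilon>0$ and $K\ge1$ there exist $c_0\in(0,\frac1{32}]$ and $C_1$ such that, with probability $1-O(1/n)$, every $Y\in\calY$ satisfies
\begin{equation}\label{eq:growth}
m\le\frac{C_1}d\big(\calE(A)+\tau\mfar\big)+\epsilon n.
\end{equation}
In the uniform model this holds without the term $\epsilon n$, with constants depending only on $\gamma$.
\end{theorem}

\section{Analysis}\label{sec:pf}

We first deduce the main results from Theorem~\ref{thm:growth}, then prove that theorem from four lemmas, and finally prove the lemmas.

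One elementary bound is used twice. Call a quadruple $(i,k,j,l)$ \emph{moving} if $i\ne k$ or $j\ne l$. Only moving quadruples contribute to $\calE$. Let $E$ be symmetric with entries in $\{0,\pm1\}$ and at most $\Delta$ nonzero entries per row. By \eqref{eq:marg}, $\sum_{i\ne k}\sum_{j,l}Y_{ik,jl}E_{ij}^2=\sum_{i\ne k}X_{ik}|E_i|^2\le\Delta m$, and the same bound holds with $E_{kl}$ in place of $E_{ij}$. By symmetry,
\begin{equation}\label{eq:sparse}
\sum_{\rm moving}Y_{ik,jl}E_{ij}^2\le2\Delta m,\qquad
\sum_{\rm moving}Y_{ik,jl}E_{kl}^2\le2\Delta m,\qquad
\calE(E)\le8\Delta m.
\end{equation}

\subsection{Proof of Theorems~\ref{thm:exact} and~\ref{thm:stable} and Corollary~\ref{cor:random}}

The first lemma says that moving a vertex costs order $d$, unless the vertices to which it has random edges move as well.

\begin{lemma}[Local rigidity]\label{lmm:local}
With probability $1-O(1/n)$, for all $Y\in\calY$ and $w\in[0,1]^n$,
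\[
\sum_iw_iu_i\le\frac8d\Big(\calE(A)+\sum_{i,j}w_ip_{ij}u_j\Big)+o(1)\,m.
\]
\end{lemma}

Assume the events of Theorem~\ref{thm:growth} and Lemma~\ref{lmm:local}, neither of which involves $B$. Relabeling $B$ permutes $\calY$, so we may take $\pi$ to be the identity. Put
\[
E=A-B,\qquad w_i=\phi(a_i-b_i)/\tau\in[0,1],\qquad F^*=F(Y^{\rm id})=\|E\|_F^2+\tau\sum_iw_i.
\]
Note that $\tau\sum_iw_i\le\Gamma(\pi)$. Since $A$ and $B$ have binary entries,
\begin{equation}\label{eq:tri}
(A_{ij}-B_{kl})^2\ge(A_{ij}-A_{kl})^2-E_{kl}^2.
\end{equation}
If $|a_i-a_k|>2\sqrt\tau$ and $w_k<1$, then $|a_i-b_k|>\sqrt\tau$. Thus $\phi(a_i-b_k)\ge\tau(1-w_k)$ for every pair counted in $\mfar$, and
\begin{equation}\label{eq:pen}
\sum_{i\ne k}X_{ik}\,\phi(a_i-b_k)\ge\tau\mfar-\tau\sum_kw_ku_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Summing \eqref{eq:tri} against $Y$ and adding \eqref{eq:pen} gives $\calE(A)+\tau\mfar\le F(Y)+F^*$. For the point found by the algorithm, the right side is at most $2F^*+1$. If $\hat\pi(i)\ne i$, then $u_i\ge\frac12$. By Theorem~\ref{thm:growth}, applied with $\epsilon/4$, the number of errors is at most
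\[
2m\le\frac{2C_1(2F^*+1)}d+\frac{\epsilon n}2.
\]
This proves the general statement. In the uniform model the last term is absent. Since $F^*$ is an integer, either $2F^*+1\le3F^*$, or $F^*=0$ and the number of errors is less than one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $\Delta=\Delta(\pi)$. By \eqref{eq:vv}, the quadruples that are not moving contribute
\[
\sum_{i,j}Y_{ii,jj}E_{ij}^2\ge\|E\|_F^2-2\Delta m
\]
to $F(Y)$. By \eqref{eq:tri} and \eqref{eq:sparse}, the moving quadruples contribute at least $\calE(A)-2\Delta m$. The diagonal part of the penalty equals $\tau\sum_iw_i(1-u_i)$. Together with \eqref{eq:pen}, this gives
\begin{equation}\label{eq:gap}
F(Y)-F^*\ge\calE(A)+\tau\mfar-4\Delta m-2\tau\sum_iw_iu_i.
\end{equation}
In the uniform model, $\sum_{i,j}w_ip_{ij}u_j\le pm\sum_iw_i\le pm\cdot cnd/\tau$. Since $\tau\le d/32$, Lemma~\ref{lmm:local} yields
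\[
2\tau\sum_iw_iu_i\le\tfrac12\calE(A)+16c\,np\,m+o(d)\,m\le\tfrac12\calE(A)+17cdm.
\]
Substitute this into \eqref{eq:gap}, apply Theorem~\ref{thm:growth}, and choose $c=1/(84C_1)$. Then every $Y\in\calY$ satisfies
\[
F(Y)-F^*\ge\tfrac12\big(\calE(A)+\tau\mfar\big)-21cdm\ge\frac{dm}{4C_1}.
\]
Thus $Y^{\rm id}$ is the unique minimizer. The point found by the algorithm has $m\le4C_1/d<\frac12$, so $X_{ii}>\frac12$ for every $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Draw $G_0$ with independent edges of probability $(\E A_{ij}-p)/(1-2p)$, or take any $G_0$ if $p=\frac12$. Then $G_0\oplus G(n,p)$ has the law of $A$. The conclusion of Theorem~\ref{thm:exact}, which is a property of $A$, therefore holds with probability $1-O(1/n)$.

It remains to verify \eqref{eq:noise}. The Chernoff bound gives $\Delta(\pi)\le cd$ with probability $1-ne^{-\Omega(d)}$. The differences $A_{ij}-B^\pi_{ij}$, $i<j$, are independent and centered, so $\E\Gamma(\pi)\le cnd/2$. Resampling one of them changes it with probability at most $2\Prob\{A_{ij}\ne B^\pi_{ij}\}$, and changes $\Gamma(\pi)$ by at most $8\sqrt d$. The Efron--Stein inequality gives $\var\,\Gamma(\pi)\le16cnd^2$, and Chebyshev's inequality completes the proof.
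\end{proof}

\subsection{Proof of Theorem~\ref{thm:growth}}

We split the perturbation into two independent parts. The first produces the matrix $U$, and the second keeps the degrees random given $U$. For a constant $\eta\in(0,\frac12]$, let $W^\circ$ and $W'$ be independent random graphs with edge probabilities
\[
p^\circ_{ij}=\frac{(1-\eta)p_{ij}}{1-2\eta p_{ij}}\in\Big[\frac{p_{ij}}2,\,p_{ij}\Big],\qquad p'_{ij}=\eta p_{ij}.
\]
Since $p'_{ij}+p^\circ_{ij}(1-2p'_{ij})=p_{ij}$, we may take $W=W^\circ\oplus W'$. Put $A^\circ=G_0\oplus W^\circ$, so that $A=A^\circ\oplus W'$.

For a constant $\beta\in(0,1]$, set $\lambda=\beta\sqrt d$ and
\[
\calC=\Big\{H=H^\top:\|H\|\le\lambda,\ \max_{i,j}|H_{ij}|\le3\Big\}.
\]
Let $\Proj$ be the nearest-point projection onto $\calC$ in the Frobenius norm. Define
\[
U=\Proj(A^\circ)/\lambda,\qquad D=\mathbf I-U^2.
\]
Then $0\preceq D\preceq\mathbf I$ and $D_{ii}=1-|U_i|^2$. The entries of $U$ are at most $3/\lambda\le(\log n)^{-1-\gamma/4}$ in absolute value.

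\begin{lemma}[Contraction]\label{lmm:contract}
For every $Y\in\calY$ and every symmetric $M$, we have $\calE(\Proj(M))\le\calE(M)$.
\end{lemma}

\begin{lemma}[Near orthogonality]\label{lmm:orth}
With probability $1-O(1/n)$,
\[
\sum_{i,j}p_{ij}D_{ii}D_{jj}\le26K\beta nd.
\]
\end{lemma}

\begin{lemma}[Fake pairs]\label{lmm:fake}
Fix $\xi\in(0,1)$. If $c_0$ is sufficiently small in terms of $\gamma$, $\xi$ and $\eta$, then with probability $1-O(1/n)$, every $Y\in\calY$ satisfies
\[
\sum_{i\ne k,\ j\ne l}Y_{ik,jl}U_{ij}U_{kl}\le2\xi m+\mfar/\xi.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
Choose
\[
\xi=\frac1{900K},\qquad\beta=\min\Big\{10^{-8},\frac\epsilon{10^6K}\Big\},\qquad\eta=\frac{\xi\beta^2}{32K},
\]
with $\beta=10^{-8}$ in the uniform model. Then choose $c_0\le1/32$ as in Lemma~\ref{lmm:fake}. With probability $1-O(1/n)$, the events of Lemmas~\ref{lmm:local}, \ref{lmm:orth} and~\ref{lmm:fake} hold, and $W'$ has maximum degree at most $2\eta Kd$. Fix $Y\in\calY$ and let $S=\{i:D_{ii}>1/25\}$.

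\medskip\noindent\textbf{Vertices outside $S$.}
For $i\ne k$, \eqref{eq:marg} gives
\[
\sum_{j,l}Y_{ik,jl}(U_{ij}-U_{kl})^2
=X_{ik}\big(|U_i|^2+|U_k|^2\big)-2\sum_jY_{ik,jj}U_{ij}U_{kj}-2\sum_{j\ne l}Y_{ik,jl}U_{ij}U_{kl}.
\]
Since $0\le Y_{ik,jj}\le X_{ik}$ and $4U_{ij}U_{kj}\le(U_{ij}+U_{kj})^2$,
\[
2\sum_jY_{ik,jj}U_{ij}U_{kj}\le\tfrac12X_{ik}|U_i+U_k|^2.
\]
Sum over $i\ne k$, and apply the parallelogram identity and Lemma~\ref{lmm:fake}:
\begin{equation}\label{eq:Ulower}
\calE(U)\ge\frac12\sum_{i\ne k}X_{ik}|U_i-U_k|^2-4\xi m-\frac2\xi\mfar.
\end{equation}
For $i\notin S$ and $k\ne i$, we have $|\ip{U_i}{U_k}|=|D_{ik}|\le\sqrt{D_{ii}D_{kk}}\le\frac15$. Hence $|U_i-U_k|^2\ge\frac{24}{25}-\frac25\ge\frac12$, and the first term on the right of \eqref{eq:Ulower} is at least $u(S^c)/4$.

On the other hand, Lemma~\ref{lmm:contract} and \eqref{eq:sparse} give
\[
\calE(U)\le\frac{\calE(A^\circ)}{\lambda^2}\le\frac{2\calE(A)+2\calE(A-A^\circ)}{\beta^2d}\le\frac{2\calE(A)}{\beta^2d}+\frac{32\eta K}{\beta^2}m=\frac{2\calE(A)}{\beta^2d}+\xi m.
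\]
Combining the two bounds,
\begin{equation}\label{eq:outside}
u(S^c)\le\frac{8\calE(A)}{\beta^2d}+20\xi m+\frac8\xi\mfar.
\end{equation}

\medskip\noindent\textbf{Vertices in $S$.}
Lemma~\ref{lmm:local}, with $w$ the indicator of $S$, gives
\[
u(S)\le\frac{8\calE(A)}d+8K\,u(S^c)+T+o(1)\,m,\qquad T\triangleq\frac8d\sum_{i,j\in S}p_{ij}u_j.
\]
Add $u(S^c)$ to both sides and apply \eqref{eq:outside}. Since $9K\cdot20\xi=\frac15$,
\begin{equation}\label{eq:almost}
\frac34m\le\Big(\frac{72K}{\beta^2}+8\Big)\frac{\calE(A)}d+\frac{72K}\xi\mfar+T.
\end{equation}
By Lemma~\ref{lmm:orth},
\[
\sum_{i,j\in S}p_{ij}\le625\cdot26K\beta nd=16250K\beta nd.
\]
In the general model this gives $T\le130000K\beta n\le\epsilon n/2$. In the uniform model it gives $|S|(|S|-1)\le16250\beta n(n-1)$, so $|S|-1\le200\sqrt\beta\,(n-1)$ and
\[
T=\frac{8(|S|-1)}{n-1}\,u(S)\le1600\sqrt\beta\,m\le\frac m4.
\]
In both cases the theorem follows from \eqref{eq:almost} and $\tau\ge c_0d/2$.
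\end{proof}

\subsection{Proof of Lemmas~\ref{lmm:contract} and~\ref{lmm:orth}}

Both proofs use the variational characterization of the projection: if $H=\Proj(M)$, then
\begin{equation}\label{eq:vi}
\ip{M-H}{\tilde H-H}\le0\qquad\text{for all }\tilde H\in\calC.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lmm:contract}]
Let $H=\Proj(M)$, and define symmetric matrices $\Phi$ and $\Psi$ by
\[
\Phi_{ij}=\sum_{k,l}Y_{ik,jl}H_{kl},\qquad\Psi_{kl}=\sum_{i,j}Y_{ik,jl}H_{ij}.
\]
By \eqref{eq:marg}, their entries are convex combinations of entries of $H$. For $z\in\mathbb R^n$, put $y_k=\sum_iz_ix_{ik}$. By \eqref{eq:orth}, $\sum_k|y_k|^2=\sum_{i,k}z_i^2X_{ik}=|z|^2$. Hence
\[
|z^\top\Phi z|=\Big|\sum_{k,l}H_{kl}\ip{y_k}{y_l}\Big|\le\lambda|z|^2.
\]
Thus $\Phi\in\calC$, and likewise $\Psi\in\calC$. With $Z=M-H$, \eqref{eq:vi} gives
\[
\sum_{i,j,k,l}Y_{ik,jl}(Z_{ij}-Z_{kl})(H_{ij}-H_{kl})=\ip Z{H-\Phi}+\ip Z{H-\Psi}\ge0.
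\]
Expanding the square, $\calE(M)=\calE(H+Z)\ge\calE(H)+\calE(Z)\ge\calE(H)$.
\end{proof}

The next proof is a discrete version of the computation of the degrees of freedom of a convex projection by Stein's identity \cite{MW}.

\begin{proof}[Proof of Lemma~\ref{lmm:orth}]
Let $H=\Proj(A^\circ)$, and let $Q$ be the spectral projector of $H$ onto its eigenvalues in $[-\lambda+2,\lambda-2]$. Define the linear spaces
\[
\calV_0=\{V=V^\top:V=QVQ\},\qquad\calV=\{V\in\calV_0:V_{ij}=0\text{ whenever }|H_{ij}|>1\}.
\]
Since $\|H\|_F^2\le n\lambda^2$, the codimension of $\calV$ in $\calV_0$ is at most $n\lambda^2$. If $V\in\calV$ and $\|V\|_F\le2$, then $H\pm V\in\calC$. By \eqref{eq:vi}, it follows that $A^\circ-H$ is orthogonal to $\calV$.

\medskip\noindent\textbf{Response to one flip.}
For a pair $e=\{i,j\}$, let $E_e$ be the adjacency matrix of the single edge $e$. Flipping $e$ replaces $A^\circ$ by $A^\circ+sE_e$ with $s=\pm1$. Put $Z=\Proj(A^\circ+sE_e)-H$. Let $V_e$ be the orthogonal projection of $sE_e$ onto $\calV$. Since $\|V_e\|_F\le\sqrt2$, we have $H+V_e\in\calC$. Applying \eqref{eq:vi} at $A^\circ+sE_e$ with this test point gives
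\[
\ip{A^\circ-H}{V_e-Z}+\ip{sE_e-Z}{V_e-Z}\le0.
\]
The first term equals $-\ip{A^\circ-H}Z$, which is nonnegative by \eqref{eq:vi}. The second term is therefore nonpositive, that is,
\begin{equation}\label{eq:response}
\ip{sE_e}Z\ge\|V_e\|_F^2-\ip Z{V_e}+\|Z\|_F^2\ge\tfrac12\|V_e\|_F^2.
\end{equation}
The left side equals $2\partial_e$, where $\partial_e$ is the increase in $H_{ij}$ when $A^\circ_{ij}$ goes from $0$ to $1$ and all other pairs are held fixed.

\medskip\noindent\textbf{The mean.}
Let $\sigma_e^2=\var A^\circ_{ij}$, so that $p_{ij}/4\le\sigma_e^2\le\min\{p_{ij},\frac14\}$. Conditioning on the other pairs gives $\E[(A^\circ_{ij}-\E A^\circ_{ij})H_{ij}]=\sigma_e^2\,\E\partial_e$. By \eqref{eq:response} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:stein}
\E\sum_e\frac{\sigma_e^2}2\|V_e\|_F^2\le\E\ip{A^\circ-\E A^\circ}H\le\sqrt{Knd}\cdot\lambda\sqrt n=\sqrt K\beta nd.
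\end{equation}
The projection of $E_e$ onto $\calV_0$ is $QE_eQ$, and $\frac12\|QE_eQ\|_F^2=Q_{ii}Q_{jj}+Q_{ij}^2$. The matrices $E_e/\sqrt2$ are orthonormal. Hence the nonnegative numbers $\frac12(\|QE_eQ\|_F^2-\|V_e\|_F^2)$ sum to at most the codimension of $\calV$ in $\calV_0$, and
\[
\sum_e\frac{\sigma_e^2}2\|V_e\|_F^2\ge\frac18\sum_{i,j}p_{ij}Q_{ii}Q_{jj}-\frac{n\lambda^2}4.
\]
With \eqref{eq:stein}, this gives $\E\sum_{i,j}p_{ij}Q_{ii}Q_{jj}\le10K\beta nd$.

By the definition of $Q$, we have $D\preceq Q+(4/\lambda)\mathbf I$, and so $D_{ii}D_{jj}\le Q_{ii}Q_{jj}+8/\lambda$. Write $f(A^\circ)=\sum_{i,j}p_{ij}D_{ii}D_{jj}$. Since $\lambda\to\infty$, we obtain $\E f(A^\circ)\le11K\beta nd$.

\medskip\noindent\textbf{Concentration.}
Let $\calA$ be the set of graphs on which $f\le22K\beta nd$, and let $t$ be the least number of pairs that must be flipped to bring $A^\circ$ into $\calA$. Markov's inequality gives $\Prob\{t=0\}\ge\frac12$, and the Efron--Stein inequality gives $\var\,t\le\sum_e\sigma_e^2\le Knd/2$. Together they imply $\E t\le\sqrt{Knd}$. By Chebyshev's inequality, $t\le\beta^4nd/2$ with probability $1-O(1/n)$.

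On this event, let $\tilde A\in\calA$ be a nearest graph, with associated matrices $\tilde U$ and $\tilde D$. Projection onto a convex set is $1$-Lipschitz, so $\|U-\tilde U\|_F\le\sqrt{2t}/\lambda\le\beta\sqrt n$. Since $|D_{ii}-\tilde D_{ii}|\le2|U_i-\tilde U_i|$,
\[
|f(A^\circ)-f(\tilde A)|\le2Kd\sum_i|D_{ii}-\tilde D_{ii}|\le4Kd\sqrt n\,\|U-\tilde U\|_F\le4K\beta nd.
\]
Thus $f(A^\circ)\le26K\beta nd$.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:fake}}

The degrees are dependent, and each vertex occurs in both factors of $U\otimes U$. A random partition, as in the decoupling argument of \cite{BT87}, removes both dependencies.

\begin{proof}
Condition on $A^\circ$, which fixes $U$. Put $\epsilon_1=\xi/5000$ and $q=2\lceil\log n\rceil$. Let $\rho$ be given by Lemma~\ref{lmm:BT} with $\gamma'=\gamma/4$, and set $\kappa=\rho/2$. Define the labels
\[
\theta_i=\big\lfloor a_i/(2\sqrt\tau)\big\rfloor.
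\]
Every $(i,k)\in\Omega$ has $|\theta_i-\theta_k|\le1$.

Assign each vertex independently and uniformly to one of three classes $I$, $J$, $O$, and write $\operatorname{avg}$ for the average over this assignment. Let $L_{I,J}$ be the matrix defined in Lemma~\ref{lmm:kron}. Call the partition \emph{good} if $\sum_{j\in O}p_{ij}\ge d/4$ for all $i$. By the Chernoff bound, all but an $o(1)$ fraction of the partitions are good.

\medskip\noindent\textbf{Bounding the norms.}
Fix a good partition, and condition on $W'$ at all pairs except those between $I$ and $O$. The degrees in $J$ are now fixed. For $i\in I$, the degree $a_i$ is a constant plus $\sum_{j\in O}(1-2A^\circ_{ij})W'_{ij}$. These sums are independent over $i\in I$, and each has variance at least $\eta d/8$. By the Berry--Esseen bound,
\[
\max_s\Prob\{\theta_i=s\}\le C_{\rm BE}\,\frac{2\sqrt\tau+1}{\sqrt{\eta d/8}}\le\kappa,
\]
provided that $c_0$ is sufficiently small in terms of $\kappa$ and $\eta$. Lemmas~\ref{lmm:BT} and~\ref{lmm:kron} now give $\E\|L_{I,J}\|^q\le(6e\epsilon_1)^q$, where the expectation is over $W'$.

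By Jensen's inequality, the random variable $\operatorname{avg}(\|L_{I,J}\|\mathbf 1_{\rm good})$ obeys the same moment bound. By Markov's inequality, it is at most $6e^2\epsilon_1$ with probability at least $1-n^{-2}$. Since $\|L_{I,J}\|\le1$ for every partition, on this event
\begin{equation}\label{eq:avg}
\operatorname{avg}\|L_{I,J}\|\le6e^2\epsilon_1+o(1)\le50\epsilon_1.
\end{equation}

\medskip\noindent\textbf{Pairs of similar degree.}
Assume \eqref{eq:avg} and fix $Y\in\calY$. For a set $\Omega'$ of pairs, write
\[
\Sigma(\Omega')=\sum_{(i,k),(j,l)\in\Omega'}Y_{ik,jl}U_{ij}U_{kl}.
\]
The principal submatrix of $Y$ on $\Omega\cap(I\times J)$ is positive semidefinite and has trace at most $m$. Thus $\Sigma(\Omega\cap(I\times J))\le\|L_{I,J}\|\,m$.

In the average over partitions, a term of $\Sigma(\Omega)$ with four distinct indices survives with probability exactly $1/81$. Every other term has $j\in\{i,k\}$ or $l\in\{i,k\}$. By \eqref{eq:marg}, the entries of $Y$ in those terms sum to at most $4m$, and each has $|U_{ij}U_{kl}|\le9/\lambda^2$. Therefore
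\begin{equation}\label{eq:near}
\Sigma(\Omega)\le81\operatorname{avg}\Sigma(\Omega\cap(I\times J))+81\cdot\frac{36m}{\lambda^2}\le\big(4050\epsilon_1+o(1)\big)m\le\xi m.
\end{equation}

\medskip\noindent\textbf{The remaining pairs.}
Let $\mathbf x$ be the array of vectors $(x_{ik}\mathbf 1\{i\ne k\})_{i,k}$, and let $\mathbf x_\Omega$ be its restriction to $\Omega$. Then $|\mathbf x_\Omega|^2\le|\mathbf x|^2=m$ and $|\mathbf x-\mathbf x_\Omega|^2=\mfar$. The matrix $U\otimes U$ acts on such arrays as a symmetric contraction, so
\[
\sum_{i\ne k,\ j\ne l}Y_{ik,jl}U_{ij}U_{kl}-\Sigma(\Omega)
=\big\langle\mathbf x-\mathbf x_\Omega,\,(U\otimes U)(\mathbf x+\mathbf x_\Omega)\big\rangle
\le2\sqrt{m\,\mfar}\le\xi m+\frac\mfar\xi.
\]
Adding \eqref{eq:near} proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lmm:local}}

\begin{proof}
For $i\ne k$, assign to the vertices that distinguish $i$ from $k$ the weights
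\[
g_{ik}(j)=\mathbf 1\{A_{ij}\ne A_{kj}\}\,\frac{W_{ij}+p_{ij}}2\in[0,1].
\]
For fixed $i$ and $k$, these weights are independent over $j\notin\{i,k\}$. We claim that each of them has mean at least $p_{ij}/4$.
\begin{itemize}
\item If $(G_0)_{ij}=(G_0)_{kj}$, then $\E g_{ik}(j)\ge\frac12\Prob\{W_{ij}=1,\ W_{kj}=0\}\ge p_{ij}/4$.
\item If $(G_0)_{ij}\ne(G_0)_{kj}$, then $\E g_{ik}(j)\ge\frac12p_{ij}\Prob\{W_{ij}=W_{kj}\}\ge p_{ij}/4$.
\end{itemize}
The means thus sum to at least $(d-\frac12)/4$. By the Chernoff and matrix Bernstein bounds, with probability $1-O(1/n)$,
\[
\sum_jg_{ik}(j)\ge\frac d8\quad\text{for all }i\ne k,\qquad\|W-P\|=O\big(\sqrt{d\log n}\big)=o(d).
\]

Assume this event. In $\calE(A)$, keep only the terms with $i\ne k$ and $l=j$. Since $Y_{ik,jj}=X_{ik}-\ip{x_{ik}}{v_j}$ and $\ip{x_{ik}}{v_j}\ge0$,
\begin{align*}
\calE(A)&\ge\sum_{i\ne k}w_i\sum_jg_{ik}(j)\,Y_{ik,jj}\\
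&\ge\frac d8\sum_iw_iu_i-\sum_{i,j}w_i\,\frac{W_{ij}+p_{ij}}2\,\ip{v_i}{v_j}\\
&=\frac d8\sum_iw_iu_i-\sum_{i,j}w_ip_{ij}\ip{v_i}{v_j}-\frac12\sum_{i,j}(W-P)_{ij}\ip{w_iv_i}{v_j}.
\end{align*}
In the last line, the second sum is at most $\sum_{i,j}w_ip_{ij}u_j$ by \eqref{eq:vv}. The third is at most $\|W-P\|\sum_i|v_i|^2=o(d)\,m$. Rearranging gives the lemma.
\end{proof}

\appendix
\section{Auxiliary results}\label{app:aux}

The following standard bounds were used.
\begin{itemize}
\item \emph{Chernoff} \cite{BLM}. Let $Z$ be a sum of independent $[0,1]$-valued variables. Then $\Prob\{Z\le(1-t)\E Z\}\le e^{-t^2\E Z/2}$ for $t\in[0,1]$, and $\Prob\{Z\ge2\mu\}\le e^{-\mu/3}$ for $\mu\ge\E Z$.
\item \emph{Efron--Stein} \cite{BLM}. Let $Z$ be a function of independent variables, and let $Z^{(e)}$ be its value after the $e$th variable is resampled. Then $\var Z\le\frac12\sum_e\E(Z-Z^{(e)})^2$.
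\item \emph{Berry--Esseen} \cite{Pet}. Let $Z$ be a sum of independent variables, each within distance one of its mean, with $\var Z=\sigma^2$. Then $Z$ lies in any given interval of length $\ell$ with probability at most $C_{\rm BE}(\ell+1)/\sigma$, where $C_{\rm BE}$ is an absolute constant.
\item \emph{Matrix Bernstein} \cite{Tro12}. In Definition~\ref{def:model},
\[
\Prob\{\|W-P\|\ge t\}\le2n\exp\Big(-\frac{t^2/2}{Kd+t/3}\Big).
\]
\end{itemize}

\end{document}
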